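# Sublogarithmic Sampling Budgets for Conditional Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many score evaluations a conditional diffusion model must be allowed, on every run, to retain its statistical accuracy. Under a positive Gaussian-factor model of smoothness $\beta>0$, Zhu (2026) obtains averaged Kullback–Leibler (KL) error $\widetilde O_p(n^{-2\beta/(d_x+d_y+2\beta)})$ with a number of evaluations polynomial in the sample size $n$. We obtain the same bound, with the same logarithmic factor, using at most $O((\log n)^{2/3})$ evaluations. All of them are made in one parallel batch. Conversely, every sampler that converts accurate scores into polynomially small error needs a budget of $\Omega(\sqrt{\log n/\log\log n})$ evaluations, even in dimension one. This order is exactly optimal when a call may return the score on a neighborhood of the query. The density lower bound is essential: without it, $\Omega(\log n/\log\log n)$ evaluations are necessary.

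## 1 Introduction

A diffusion model learns the scores of noisy versions of the data and then calls the fitted network repeatedly to generate a sample. More training data make the network more accurate. The sampler must then become more accurate as well, or its own error will dominate. The number of calls therefore depends on the sample size. In this work, we ask how slowly it can grow when it is a hard limit that no run may exceed.

### 1.1 Prior Art

**Statistical Guarantees.** Oko et al. (2023) prove nearly minimax rates for diffusion models, and Fu et al. (2024) and Tang et al. (2025) treat conditional distributions. Zhu (2026) trains a conditional score on a finite grid and runs an exponential integrator on that grid, building on Chen, Lee and Lu (2023). The resulting guarantee uses $O(n^{2\beta/(d_x+d_y+2\beta)}\log n)$ evaluations. We keep that model, loss and network class, and change the grid and the sampler.

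**High-Accuracy Sampling.** Chen et al. (2026a) reach accuracy $\varepsilon$ with $O(\log^3(1/\varepsilon))$ evaluations in fixed dimension, using first-order rejection sampling. Gatmiry et al. (2026) obtain a squared logarithm for Gaussian convolutions, under stronger control of the score error. Chen et al. (2026b) and Wang and Zhang (2026) combine polynomial prediction with randomized correction and obtain the optimal dependence on dimension. The latter also cap every run and draw noise levels at random. These results need no density lower bound, but their bounds all grow faster than $\log(1/\varepsilon)$.

**Lower Bounds.** Xun and Price (2026), Chen et al. (2026b), and Wang and Zhang (2026) prove lower bounds that grow with the dimension. In fixed dimension, those bounds do not exclude a constant budget.

**Tools.** Several of our ingredients are known.

- Estimating an exponential by products of independent unbiased estimates goes back to Wagner (1988) and Beskos et al. (2006). Chen et al. (2026a) apply this to scores along Gaussian rotation paths.
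- Subtracting a deterministic approximation before Monte Carlo integration is classical (Bakhvalov, 1959). Randomizing over resolution levels appears in Rhee and Glynn (2015).
- The equation satisfied by the noisy log-density is used by Lai et al. (2023). Gao and Jiao (2026) study local analyticity of the score.
- Our main lower bound uses the polynomial method for decision trees (Nisan and Szegedy, 1994).

### 1.2 Motivation and Challenges

Two obstacles suggest a cost of about $\log n$. A Hölder density has relevant structure at order $\log n$ scales. Moreover, scores give linear access to the log-density, and exponentiating by a power series takes order $\log n/\log\log n$ terms. Interpolating the score can shorten the series, but it amplifies the estimation error. This raises the following question:

> *Can a sampler with a hard budget of $o(\log n)$ evaluations keep the full statistical accuracy of the learned score, and can the budget be constant?*

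### 1.3 Main Contribution

The answer to the first part is yes, and the answer to the second is no.

1. *A sublogarithmic budget without statistical loss.* One batch of $O(\log^{2/3}(1/\varepsilon))$ evaluations gives $\chi^2$ error $O(\rho^2+\varepsilon^2)$, where $\rho$ is the score error (cf. Theorem 2). This recovers the finite-sample bound of Zhu (2026) for every $\beta>0$ (cf. Theorem 3).

2. *A lower bound in the accuracy.* Every sampler needs $\Omega(\sqrt{\log(1/\varepsilon)/\log\log(1/\varepsilon)})$ calls (cf. Theorem 4). For local calls, our sampler matches this order (cf. Corollary 6). For single-point evaluations, we place the optimal exponent in $[1/2,2/3]$ but do not determine it.

3. *What makes the saving possible.* The budget of Theorem 2 is unattainable without a density lower bound (cf. Theorem 4). It is also unattainable for samplers that visit every training time (cf. Proposition 5).

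**Notation.** We write $d:=d_x$ and $D:=d_x+d_y$. The Euclidean norm is $\|\cdot\|$, the standard Gaussian measure on $\mathbb R^d$ is $\gamma$, and $\operatorname{clip}_r$ is projection onto $[-r,r]$. Constants $C,c>0$ may change between occurrences and depend only on the fixed model parameters.

## 2 Problem Setup

### 2.1 Forward Process and Density Model

Let $(x_0,y)$ be a random pair in $\mathbb R^d\times\mathcal Y$, with $\mathcal Y\subset\mathbb R^{d_y}$ compact. The Ornstein–Uhlenbeck process has marginals
$$x_t=\mu_tx_0+\sigma_tZ,\qquad \mu_t=e^{-t},\qquad \sigma_t^2=1-e^{-2t},\qquad Z\sim\gamma .$$
Its conditional density is $q_t(\cdot\mid y)$, and its score is $s_t^0(x,y):=\nabla_x\log q_t(x\mid y)$.

Let $\mathcal H^\beta$ be the Hölder space. Its norm controls the derivatives up to order $\lfloor\beta\rfloor$ and, for noninteger $\beta$, the Hölder seminorm of the highest ones.

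**Assumption 1** (Fu et al., 2024; Zhu, 2026). For constants $\beta,C_1,C_2,B>0$,
$$q_0(x\mid y)=e^{-C_2\|x\|^2/2}f(x,y),$$
where $f$ extends to $\mathbb R^D$ with $f\ge C_1$ and $\|f\|_{\mathcal H^\beta}\le B$.

We call the class *nondegenerate* if $C_1<(C_2/2\pi)^{d/2}<B$. It then contains all small smooth perturbations of the Gaussian density.

### 2.2 Samplers and Budgets

For a grid $0=t_0<t_1<\dots<t_{N_0}$ with $h_k:=t_k-t_{k-1}$, the error of a measurable score estimate $\widehat s$ is
$$\rho^2:=\sum_{k=1}^{N_0}h_k\,\mathbb E\|\widehat s_{t_k}(x_{t_k},y)-s^0_{t_k}(x_{t_k},y)\|^2 .$$

A *sampler* is a randomized algorithm that knows $y$ and the class parameters. It learns about the target only by evaluating $\widehat s$ at points and grid times of its choice. It has *budget* $N$ if every run makes at most $N$ evaluations. Its output law is $\widehat p(\cdot\mid y)$.

We also consider a stronger type of access, in the spirit of the local oracles of Nemirovski and Yudin (1983). In a *$\Lambda$-local call*, the sampler chooses $(z_0,\sigma)$ and receives $\widehat s_t(z,y)$ for all $(z,t)$ with
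$$\sigma/\Lambda\le\sigma_t\le\sigma,\qquad \|z-z_0\|\le\Lambda\sigma .$$
One local call can answer any single evaluation.

## 3 Learning the Conditional Score from Data

Given $n$ i.i.d. pairs, let $\widehat s$ minimize
$$\frac1n\sum_{i=1}^n\sum_{k=1}^{N_0}h_k\,\mathbb E_Z\Big\|s_{t_k}(\mu_{t_k}x_0^i+\sigma_{t_k}Z,\,y^i)+\frac Z{\sigma_{t_k}}\Big\|^2$$
over the ReLU class of Zhu (2026, Lemma 2) with complexity $K\asymp n^{D/(D+2\beta)}$. These networks have depth $O(\log^4K)$, width $O(K\log^7K)$, and $O(K\log^9K)$ nonzero parameters of size $\exp(O(\log^4K))$. Their outputs are $O(\sqrt{\log K}/\sigma_t)$.

The following is the only statistical result we use.

**Lemma 1** (Zhu, 2026, Theorem 4). *Suppose Assumption 1 holds, fix $C_-,C_+,p>0$, and let the positive grid times lie in $[K^{-C_-},C_+\log K]$. For large $n$, with probability at least $1-Cn^{-p}$,*
$$\rho^2\le Cn^{-\frac{2\beta}{D+2\beta}}\log^{\max\{19,\beta+2\}}n .$$
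*The constant may depend on $C_-,C_+,p$, but not on the number of grid points.*

For an accuracy $\varepsilon$, set $L:=\lceil\log(1/\varepsilon)\rceil$, $\alpha:=\min\{1,\beta\}$ and $\Delta:=L^{-2}$. We train at the times
$$t(\tau):=\tfrac12\log\big(1+e^{2\tau}/C_2\big),\qquad \tau\in\mathcal T:=\Delta\mathbb Z\cap[-2L/\alpha,\,2L/\alpha].\tag{1}$$
This grid has $O(L^3)$ points, equally spaced in the logarithm of the signal-to-noise ratio. Each run of the sampler visits only a few of them.

## 4 From Score Learning to Sampling Budgets

### 4.1 A Sublogarithmic Budget Suffices

**Theorem 2** (Sampling bound). *Suppose Assumption 1 holds and $\varepsilon$ is sufficiently small. There is a sampler on the grid (1) such that, for every measurable $\widehat s$,*
$$\mathbb E_y\operatorname{KL}(q_0\|\widehat p)\le\mathbb E_y\chi^2(q_0\|\widehat p)\le C(\rho^2+\varepsilon^2).\tag{2}$$
*It chooses all its queries before seeing any answer. On every run,*

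*(a) it makes at most $CL^{2/3}$ evaluations;*

*(b) these evaluations are covered by at most $C\sqrt{L/\log L}$ calls that are $L$-local.*

With exact scores, the error after $N$ evaluations is therefore at most $\exp(-cN^{3/2})$ for large $N$.

**Proof Idea.** We estimate the density at a constant number of Gaussian proposals and accept or reject them. The log-density at a point is a one-dimensional integral over noise levels. A deterministic rational approximation, which we call the pilot, computes this integral to accuracy $e^{-M}$ from $O(M^2+\sqrt{LM})$ evaluations. The remainder has a nearly unbiased estimate of size $e^{-M}$ and constant cost, so $L/M$ copies suffice to exponentiate it. These costs balance at $M=L^{1/3}$.

The pilot amplifies score errors by $e^{O(M)}$. We therefore apply it only to a tail of the exponential series, which is small enough to cancel the amplification. The leading terms use a different estimate that does not amplify errors. Appendix A contains the proof.

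**Theorem 3** (Finite-sample guarantee). *Suppose Assumption 1 holds with any $\beta>0$, and fix $p>0$. Train on the grid (1) with $\varepsilon=n^{-\beta/(D+2\beta)}$. For large $n$, the sampler of Theorem 2 uses one batch of at most $C(\log n)^{2/3}$ evaluations, and with probability at least $1-Cn^{-p}$,*
$$\mathbb E_y\operatorname{KL}\big(q_0(\cdot\mid y)\,\|\,\widehat p(\cdot\mid y)\big)\le Cn^{-\frac{2\beta}{D+2\beta}}\log^{\max\{19,\beta+2\}}n .$$

*Proof.* The grid times lie in $[ce^{-4L/\alpha},\,2L/\alpha+C]$, and $\varepsilon\asymp K^{-\beta/D}$. Lemma 1 applies with $C_->4\beta/(\alpha D)$ and $C_+>2\beta/(\alpha D)$. Insert its bound into (2). ∎

This is the error bound of Zhu (2026, Theorem 8). It compares the output with the original, unsmoothed target.

### 4.2 No Constant Budget Suffices

**Theorem 4** (Lower bound). *Let $N\ge1$ and $\Lambda,m\ge2$. Consider any adaptive sampler that makes at most $N$ calls on every run, each $\Lambda$-local, with access to all times $t>0$. In each case below, the class contains a target with a score estimate satisfying*
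$$\sup_{x,y}\|\widehat s_t(x,y)-s_t^0(x,y)\|\le e^{-m}\mu_t\quad\text{for all }t>0\tag{3}$$
*for which the stated bound holds.*

*(a) In a nondegenerate class,*
$$\mathbb E_y\operatorname{TV}(q_0,\widehat p)\ge\exp\{-CN^2\log(N\Lambda m)\}.$$

*(b) In the class with $C_1=0$ and $B$ a sufficiently large constant,*
$$\mathbb E_y\operatorname{TV}(q_0,\widehat p)\ge\exp\{-CN\log(N\Lambda m)\}.$$

Condition (3) implies $\rho\le e^{-m}$ on every grid. Take $m=\log^2n$, so that the score error is below every power of $1/n$. Output error $n^{-c}$ then still requires $\Omega(\sqrt{\log n/\log\log n})$ evaluations in case (a), and $\Omega(\log n/\log\log n)$ in case (b).

**Proof Idea.** We multiply $2N+1$ perturbations with independent signs. Each is supported where all the previous ones are constant. At a given query, coarser perturbations cancel from the score, and finer ones are erased by the noise. Each call thus reveals at most two signs. The mass of the innermost region, however, is essentially a polynomial of degree $2N+1$ in the signs. Appendix B contains the proof.

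The next result shows that the training grid must be much larger than our budget.

**Proposition 5** (Size of the grid). *Let the class be nondegenerate, let $\varepsilon$ be small, and let $1\le\Theta\le\varepsilon^{-1/4}$. Suppose a sampler on a grid with $N_0$ positive times satisfies $\mathbb E_y\operatorname{TV}(q_0,\widehat p)\le\Theta(\rho+\varepsilon)$ for every target and every $\widehat s$. Then*
$$N_0\ge c\log(1/\varepsilon)/\log(2\Theta).$$

*Proof:* See Appendix B.3.

By Pinsker's inequality, a sampler that satisfies the KL bound in (2) and visits every training time makes $\Omega(\log(1/\varepsilon))$ evaluations. Using the same times for training and for each sampling run is therefore suboptimal for such guarantees.

**Corollary 6** (Optimal budgets). *Fix a nondegenerate class and a constant $C_*$ at least as large as that in (2). Let $N^*(\varepsilon)$ be the least budget for which some grid and sampler achieve $\mathbb E_y\operatorname{KL}(q_0\|\widehat p)\le C_*(\rho^2+\varepsilon^2)$ for all targets and all $\widehat s$. Define $N^*_{\rm loc}(\varepsilon)$ in the same way for $L$-local calls. As $\varepsilon\to0$,*
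$$N^*_{\rm loc}(\varepsilon)\asymp\sqrt{\frac L{\log L}},\qquad\qquad \sqrt{\frac L{\log L}}\lesssim N^*(\varepsilon)\lesssim L^{2/3}.$$

*Proof.* Theorem 2 gives the upper bounds. Theorem 4(a) with $m=\Lambda=L$ and Pinsker's inequality give $N^2\log(NL^2)\gtrsim L$. ∎

## 5 Discussion

Under the positive Gaussian-factor model, the hard budget that preserves statistical accuracy is unbounded but sublogarithmic in the sample size. Its order is determined exactly for local calls. The exponent for single-point evaluations remains open. By Corollary 6, a better lower bound would have to use the fact that a point reveals less than a neighborhood.

The results are asymptotic in fixed dimension. Our constants may be exponential or worse in the dimension and the density bounds, and we make no claim of practical efficiency. The lower bounds concern samplers whose guarantee depends only on score accuracy. They do not cover procedures that also train a density model or a generator.

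# Appendix

## A Proof of Theorem 2

We first prove analytic bounds. We then construct two estimates of the log-density, combine them into an estimate of the density, and build the sampler. Throughout, $y$ and $\widehat s$ are fixed, and $L$ exceeds a threshold depending only on the model parameters.

### A.1 Standardization and Analytic Bounds

Put $v_0:=1/C_2$ and $v_t:=\mu_t^2v_0+\sigma_t^2\asymp1$. For $t=t(\tau)$, let
$$a=a_\tau:=(1+e^{2\tau})^{-1/2}=\mu_t\sqrt{v_0/v_t},\qquad b=b_\tau:=e^\tau a_\tau=\sigma_t/\sqrt{v_t}.$$
A dot denotes $\partial_\tau$. We have $a^2+b^2=1$, $\dot a=-ab^2$, $\dot b=a^2b$ and $\dot t=v_tb^2$. Also
$$ab^\alpha\le\omega(\tau):=e^{-\alpha|\tau|}.$$

The density of $x_0/\sqrt{v_0}$ with respect to $\gamma$ is $F(x):=(2\pi v_0)^{d/2}f(\sqrt{v_0}\,x,y)$. For a known constant $\kappa\ge2$,
$$\kappa^{-1}\le F\le\kappa,\qquad |F(x)-F(x')|\le\kappa\|x-x'\|^\alpha .$$
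Write $V:=\log F$, $H(w,b):=\mathbb EF(w+bZ)$ and $\Phi:=\log H$. Then $x_t/\sqrt{v_t}$ has density $F_\tau(x):=H(ax,b)$ with respect to $\gamma$, and
$$u_\tau(x):=\nabla\log F_\tau(x)=a\nabla\Phi(ax,b)=x+\sqrt{v_t}\,s^0_t(\sqrt{v_t}\,x,y).\tag{4}$$
The Ornstein–Uhlenbeck equation gives
$$g(\tau):=\partial_\tau\log F_\tau(x)=b^2\big(\operatorname{div}u_\tau+u_\tau\cdot u_\tau-x\cdot u_\tau\big)(x).\tag{5}$$

For $z\in\mathbb R^d$, put $X_\tau:=ax+bz$ and $Y_\tau:=az-bx$. Then $\dot X_\tau=abY_\tau=bz-b^2X_\tau$. Define
$$\phi_z(\tau):=2u_\tau(X_\tau)\cdot\dot X_\tau+b^2u_\tau(X_\tau)\cdot u_\tau(X_\tau).$$
Dot products are extended bilinearly to complex vectors. Let $R:=3\sqrt L$, and let $\|\cdot\|_R$ be the $L^2(\gamma)$ norm restricted to $\{\|x\|\le R\}$.

**Lemma 7** (Analytic bounds). *There are constants $c_0,C_u,C$ with the following properties.*

*(a) For real $w$ and $0<b\le1$, we have $\|\nabla\Phi\|+|\partial_b\Phi|\le Cb^{\alpha-1}$. The function $u_\tau$ is holomorphic within distance $c_0b_\tau$ of $\mathbb R^d$, and there $b_\tau\|u_\tau\|\le C_u\omega(\tau)$.*

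*(b) For $\|x\|\le R$ and real $\tau_0$, the map $\tau\mapsto F_\tau(x)$ is holomorphic on $|\tau-\tau_0|\le c_0$, with*
$$|F_\tau(x)|\le C\exp\big(CLe^{-2|\tau_0|}|\tau-\tau_0|^2\big).$$

*(c) For $\|x\|,\|z\|\le R$, both $g$ and $\phi_z$ are holomorphic on $|\operatorname{Im}\tau|\le c_0/\sqrt L$. They are bounded there by $C\sqrt L\,\omega(\operatorname{Re}\tau)$.*

*Proof.* Fix real $w_0$ and $b_0\in(0,1]$. With $\lambda=b/b_0$ and $\zeta=(w-w_0)/b_0$,
$$H(w,b)=\int F(w_0+b_0v)\,k_{\lambda,\zeta}(v)\,dv,\qquad k_{\lambda,\zeta}(v)=\frac{e^{-(v-\zeta)\cdot(v-\zeta)/(2\lambda^2)}}{(2\pi)^{d/2}\lambda^d}.$$
For complex $\zeta$ and $|\lambda-1|\le1/10$, the kernel is bounded in modulus by $C\exp(-\|v\|^2/8+C\|\zeta\|^2)$. Hence $H$ is holomorphic there, and
$$|H(w,b)|\le Ce^{C\|\zeta\|^2}.\tag{6}$$

The kernel integrates to one by analytic continuation. Subtracting the constant $F(w_0)$ gives
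$$|H(w,b)-H(w_0,b_0)|\le\kappa b_0^\alpha\int(1+\|v\|)\,|k_{\lambda,\zeta}-k_{1,0}|\,dv .$$
By dominated convergence, this is at most $b_0^\alpha/(2\kappa)$ when $|\lambda-1|,\|\zeta\|\le2c$, for a small constant $c$. On that set $\Phi$ is holomorphic and $|\Phi-\Phi(w_0,b_0)|\le b_0^\alpha$. Cauchy's estimate yields
$$\|\nabla\Phi\|+|\partial_b\Phi|\le Cb_0^{\alpha-1}\quad\text{when }|\lambda-1|,\|\zeta\|\le c.\tag{7}$$
Together with (4), this proves (a).

For complex $\tau$ with $|\tau-\tau_0|\le1$, we have $|a_\tau|\asymp a_{\tau_0}$ and $|b_\tau|\asymp b_{\tau_0}$. Therefore
$$|a_\tau-a_{\tau_0}|\le Ca_{\tau_0}b_{\tau_0}^2|\tau-\tau_0|,\qquad |b_\tau-b_{\tau_0}|\le Cb_{\tau_0}|\tau-\tau_0| .$$
Since $a_{\tau_0}b_{\tau_0}\le e^{-|\tau_0|}$, (6) gives (b).

Both $a_\tau x$ and $a_\tau X_\tau$ move by at most $CRb_{\tau_0}|\tau-\tau_0|$. Thus (7) applies at these points when $|\tau-\tau_0|\le c_0/\sqrt L$. Part (c) follows from (4) and the identity $g=\dot a\,x\cdot\nabla\Phi+\dot b\,\partial_b\Phi$. ∎

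**Two integral formulas.** For every $x$,
$$V(x)=-\int_{\mathbb R}g(\tau)\,d\tau=-\int_{\mathbb R}\mathbb E_{z\sim\gamma}\,\phi_z(\tau)\,d\tau.\tag{8}$$
Indeed, both $\log F_\tau(x)$ and $\mathbb E\log F_\tau(X_\tau)$ tend to $V(x)$ as $\tau\to-\infty$, and to $\Phi(0,1)=0$ as $\tau\to\infty$. Gaussian integration by parts gives
$$\mathbb E[u_\tau(X_\tau)\cdot\dot X_\tau]=b^2\,\mathbb E[\operatorname{div}u_\tau(X_\tau)-X_\tau\cdot u_\tau(X_\tau)].$$
By (5), the derivative of $\mathbb E\log F_\tau(X_\tau)$ is therefore $\mathbb E\phi_z(\tau)$.

**Quadrature.** Suppose $\varphi$ is holomorphic on $|\operatorname{Im}\tau|<r$, vanishes uniformly at infinity, and has $L^1$ norm at most $I$ on each horizontal line. The trapezoidal rule with spacing $\Delta'$ then has error at most $2I/(e^{2\pi r/\Delta'}-1)$ (Trefethen and Weideman, 2014, Theorem 5.1).

For $\varphi\in\{g,\phi_z\}$ as in Lemma 7(c), any shift $\tau_0$, any $\tau_*\ge0$ and any $\Delta'\le L^{-1/2}$, this gives
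$$\Big|\Delta'\!\!\sum_{\tau\in\tau_0+\Delta'\mathbb Z,\ |\tau|\le\tau_*}\!\!\varphi(\tau)-\int\varphi\Big|\le C\sqrt L\Big(e^{-c/(\sqrt L\Delta')}+e^{-\alpha\tau_*}\Big).\tag{9}$$
On the grid $\mathcal T$, the right side is at most $C\sqrt Le^{-2L}$.

**The fitted score.** Define $\widehat u_\tau$ by substituting $\widehat s$ in (4) and projecting onto the ball of radius $C_u\omega(\tau)/b_\tau$. The projection does not increase the error. Set
$$\delta_\tau:=b_\tau\|\widehat u_\tau-u_\tau\|\le2C_u\omega(\tau),\qquad \mathcal E^2:=\Delta\sum_{\tau\in\mathcal T}\int\delta_\tau^2\,d\gamma .$$
The step ending at $t(\tau)$ has length at least $c\Delta b_\tau^2$, and $F_\tau\ge1/\kappa$. Consequently,
$$\mathbb E_y\mathcal E^2\le C\rho^2.\tag{10}$$

A hat on a function of $u$ means that $u$ is replaced by $\widehat u$. Finally, let $\mathsf p$ be the probability distribution on $\mathcal T$ proportional to $\omega^{1/2}$. Thus $\mathsf p(\tau)\asymp\Delta\,\omega(\tau)^{1/2}$.

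### A.2 An Estimate That Does Not Amplify Score Error

**Lemma 8.** *For $\|x\|\le R$, one can generate a random variable $U$ from $O(L^{3/5}\log L)$ evaluations such that*
$$|U|\le C,\qquad \|\mathbb EU-V\|_R\le C(\mathcal E+e^{-L}).$$

*Proof. Step 1: construction.* Let $Q:=\lceil L^{7/5}\rceil$ and $\tau_1:=(2/\alpha)\log L$. Independently draw $z\sim\mathcal N(0,2I_d)$, a uniform residue class modulo $Q$, and $\tau'\sim\mathsf p$. Let $\mathcal T'$ consist of the points $k\Delta\in[-\tau_1,\tau_1]$ with $k$ in that class. Put
$$\varpi:=2^{d/2}e^{-\|z\|^2/4}\mathbf 1\{\|z\|\le R\},\qquad \Sigma:=\varpi\,Q\Delta\sum_{\tau\in\mathcal T'}\phi_z(\tau).$$
The weight $\varpi$ changes the law of $z$ to $\gamma$ restricted to the ball. No evaluation is made if $\varpi=0$.

With $w_\tau:=aX_\tau$, direct differentiation gives $2a\dot X_\tau=\dot w_\tau+abz$. Hence
$$\phi_z=\frac d{d\tau}\Phi(w_\tau,b_\tau)-a^2b\,\partial_b\Phi+ab\,z\cdot\nabla\Phi+a^2b^2\|\nabla\Phi\|^2 .$$
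The function $\Phi$ is bounded, so Lemma 7(a) gives $|\int\phi_z|\le C(1+\|z\|)$, uniformly in $x$. Applying (9) with $\Delta'=Q\Delta\asymp L^{-3/5}$ shows that $|\Sigma|\le C'$ for a constant $C'$. Define
$$U:=-\operatorname{clip}_{C'+1}(\widehat\Sigma)-\varpi\,\frac{\Delta}{\mathsf p(\tau')}\,\widehat\phi_z(\tau')\,\mathbf 1\{|\tau'|>\tau_1\}.$$

Both $|\phi_z|$ and $|\widehat\phi_z|$ are at most $C\omega(\tau)(1+\|x\|+\|z\|)$. The last term is therefore $O(L^{-1/2})$, and $U$ is bounded. Its cost is at most $|\mathcal T'|+1=O(L^{3/5}\log L)$.

*Step 2: the mean without clipping.* Use (8), (9), and the Gaussian tail beyond radius $R$. If the clip is omitted, then
$$\mathbb EU-V(x)=-\Delta\sum_{\tau\in\mathcal T}\mathbb E_{z\sim\gamma}\big[\widehat\phi_z(\tau)-\phi_z(\tau)\big]+O(e^{-L}).$$
When $x$ and $z$ are independent with law $\gamma$, so are $X_\tau$ and $Y_\tau$. The quadratic part of $\widehat\phi_z-\phi_z$ is at most $C\omega(\tau)\delta_\tau(X_\tau)$ in modulus. By Jensen's inequality and Cauchy–Schwarz, it contributes at most $C\mathcal E$ in $L^2(\gamma)$.

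For the linear part, test against $\varphi\in L^2(\gamma)$ with Hermite components $\varphi_k$. Write $P_\tau\varphi(x):=\mathbb E\varphi(ax+bZ)$. Since $x=aX_\tau-bY_\tau$, integration by parts in $Y_\tau$ gives
$$\mathbb E\big[\varphi(x)\,(\widehat u_\tau-u_\tau)(X_\tau)\cdot\dot X_\tau\big]=-\int b(\widehat u_\tau-u_\tau)\cdot b\nabla P_\tau\varphi\,d\gamma .$$
Moreover,
$$\|b\nabla P_\tau\varphi\|_{L^2(\gamma)}^2=\sum_{k\ge1}kb^2a^{2k}\|\varphi_k\|^2_{L^2(\gamma)}.$$
Each function $\tau\mapsto kb^2a^{2k}$ is unimodal, is bounded by one, and has integral $1/2$. Its Riemann sum is thus at most $1/2+\Delta\le1$. Cauchy–Schwarz and duality bound the contribution of the linear part by $2\mathcal E$.

*Step 3: the effect of clipping.* Clipping changes $U$ by at most $(|\widehat\Sigma-\Sigma|-1)_+\le(\widehat\Sigma-\Sigma)^2$. We have $|\widehat\phi_z-\phi_z|\le C\delta_\tau(X_\tau)(1+\|Y_\tau\|)$. Hölder's inequality gives
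$$(\widehat\Sigma-\Sigma)^4\le C\varpi^4\Big(Q\Delta\sum_{\mathcal T'}\delta_\tau(X_\tau)^{2/3}\Big)^3\,Q\Delta\sum_{\mathcal T'}\delta_\tau(X_\tau)^2(1+\|Y_\tau\|)^4 .$$
The cubed factor is bounded because $\delta_\tau\le2C_u\omega(\tau)$. Also $\varpi^4\le C\varpi$.

Average over the residue class, over $z$, and over $x\sim\gamma$. Independence of $X_\tau$ and $Y_\tau$ bounds the result by $C\mathcal E^2$. Clipping therefore changes $\mathbb EU$ by at most $C\mathcal E$ in $\|\cdot\|_R$. ∎

### A.3 An Estimate with Exponentially Small Range

**Lemma 9.** *Let $M$ be an integer with $3\log L\le M\le\sqrt L$, and let $\|x\|\le R$. From $O(M^2+\sqrt{LM})$ evaluations at deterministic locations, one can compute a number $A$ with $|A|\le1+\log\kappa$. One can then generate i.i.d. copies of a random variable $W$, each using $d+1$ evaluations, such that*
$$|W|\le e^{-M},\qquad \|A+\mathbb EW-V\|_R\le e^{30M}\mathcal E+e^{-L}.$$

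*Proof.* We repeatedly use that $CL^2\le e^M$ for large $L$.

*Step 1: replacing the divergence.* Define
$$g(\tau,\nu):=b^2\Big[\sum_{i=1}^d\frac{u_{\tau,i}(x+b\nu e_i)-u_{\tau,i}(x)}{b\nu}+\|u_\tau(x)\|^2-x\cdot u_\tau(x)\Big].$$
By Lemma 7(a), this is holomorphic on $|\nu|\le c_0$, with $g(\tau,0)=g(\tau)$ and
$$|g(\tau,\nu)|\le C\sqrt L\,\omega(\tau),\qquad |g(\tau,\nu)-g(\tau)|\le C\sqrt L\,|\nu|.\tag{11}$$

Let $\nu_1,\dots,\nu_{2L^2}$ be the midpoints of $2L^2$ equal subintervals of $[0,e^{-14M}]$. For a polynomial $P$ of degree at most $L$, Markov's inequality gives $\|P'\|_\infty\le2L^2e^{14M}\|P\|_\infty$ on this interval. Hence $\|P\|_\infty\le2\max_l|P(\nu_l)|$. By the Hahn–Banach theorem, there are weights $\theta_l$ with
$$\|\theta\|_1\le2,\qquad \sum_l\theta_lP(\nu_l)=P(0)$$
for all such $P$. In particular, $\sum_l\theta_l=1$.

Applying these weights to the degree-$L$ Taylor polynomial of $g(\tau,\cdot)$ gives
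$$\Big|\sum_l\theta_lg(\tau,\nu_l)-g(\tau)\Big|\le C\sqrt L\,\omega(\tau)\,(e^{-14M}/c_0)^{L+1}.$$
Together with (8) and (9), this yields
$$\Big|V(x)+\Delta\sum_{\tau\in\mathcal T}\sum_l\theta_l\,g(\tau,\nu_l)\Big|\le e^{-L}.\tag{12}$$

Let $\mathfrak e(x)$ be the maximum of $\delta_\tau$ over $\tau\in\mathcal T$ and over the points $x$ and $x+b_\tau\nu_le_i$. For $\|x\|\le R$, these shifts change the Gaussian density by a factor of at most two. Bounding the squared maximum by a sum gives the first inequality below. The second follows from $\nu_l\ge e^{-14M}/(4L^2)$:
$$\|\mathfrak e\|_R\le CL^2\mathcal E\le e^M\mathcal E,\qquad |\widehat g(\tau,\nu_l)-g(\tau,\nu_l)|\le e^{15M}\mathfrak e(x).\tag{13}$$
Call $x$ *good* if $\mathfrak e(x)\le e^{-28M}$.

*Step 2: the pilot.* Take each interval $[j,j+1]$, $j\in\mathbb Z$, that meets $[-8M/\alpha,8M/\alpha]$. Cut it into the fewest equal pieces of length at most
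$$c_1\min\{1,\ e^{|j|}\sqrt{M/L}\},$$
where $c_1$ is a small constant. There are $O(M+\sqrt{L/M})$ pieces in total.

Consider a piece with center $\tau_0$ and half-length $\ell$, so that $c/\sqrt L\le\ell\le1$. Parametrize it by $\tau=\tau_0+\ell s$ with $s\in[-1,1]$. It contains at least $cL^{3/2}$ equally spaced points of $\mathcal T$. Choose $2M$ of them with parameters satisfying $s_{i+1}-s_i\ge1/(2M)$, and evaluate
$$r_i:=\ell\,\widehat g(\tau_0+\ell s_i,\nu_1).$$

Set $\eta:=e^{-13M}$. Seek a real polynomial $P$ of degree at most $M$ such that
$$\tfrac1{2\kappa}\le P\le2\kappa\ \text{ at all grid points of the piece},\qquad |P'(s_i)-r_iP(s_i)|\le L\eta\ \text{ for all }i.\tag{14}$$
These are finitely many linear inequalities. If they are feasible, take the solution with least Euclidean coefficient norm, and set $\widetilde g:=P'/(\ell P)$ at the grid points of the piece. Otherwise set $\widetilde g:=0$ there. Assign shared endpoints to the left piece, and set $\widetilde g:=0$ outside all pieces. The total cost is $O(M^2+\sqrt{LM})$.

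*Step 3: accuracy of the pilot.* Let $x$ be good, and put $G(s):=F_{\tau_0+\ell s}(x)$, so that $G'/G=\ell g$. For small $c_1$, Lemma 7(b) gives $|G|\le Ce^M$ on the disc $|s|\le e^{16}$. The degree-$M$ Taylor polynomial $T$ of $G$ therefore satisfies
$$|T-G|+|T'-G'|\le CMe^{-15M}\le\eta\quad\text{on }[-1,1].$$
By (11) and (13), we have $|r_i-(G'/G)(s_i)|\le2\eta$ and $|G'/G|\le C\sqrt L$. Thus $|T'(s_i)-r_iT(s_i)|\le C\sqrt L\eta$, and $T$ solves (14).

For any solution $P$, the polynomial $P'T-PT'$ has degree less than $2M$. At $s_i$ it equals $(P'-r_iP)T-P(T'-r_iT)$, which has modulus at most $4\kappa L\eta$. On $[-1,1]$, the Lagrange basis polynomials for these nodes have absolute sum at most
$$\sum_{i=1}^{2M}\frac{(4M)^{2M-1}}{(i-1)!\,(2M-i)!}=\frac{(8M)^{2M-1}}{(2M-1)!}\le(4e)^{2M}\le e^{5M}.$$
At the grid points of the piece, it follows that $|P'/P-T'/T|\le CL\eta e^{5M}$. Also $|T'/T-G'/G|\le C\sqrt L\eta$. Dividing by $\ell$ gives
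$$|\widetilde g-g|\le CL^{3/2}e^{-8M}\le e^{-7M}.$$

On the pieces $\omega^{1/2}\ge ce^{-4M}$, and outside them $\omega^{1/2}\le e^{-4M}$. Using (11) in both regions, we conclude that for good $x$,
$$|g(\tau,\nu_l)-\widetilde g(\tau)|\le e^{-2M}\omega(\tau)^{1/2}\quad\text{for all }\tau\in\mathcal T\text{ and all }l.\tag{15}$$

*Step 4: the randomized remainder.* Set
$$A:=\operatorname{clip}_{1+\log\kappa}\Big(-\Delta\sum_{\tau\in\mathcal T}\widetilde g(\tau)\Big).$$
Draw $\tau\sim\mathsf p$, independently draw $l$ with probability $|\theta_l|/\|\theta\|_1$, and put
$$W:=-\frac{\Delta\|\theta\|_1\operatorname{sign}(\theta_l)}{\mathsf p(\tau)}\,\operatorname{clip}_{e^{-2M}\omega(\tau)^{1/2}}\big(\widehat g(\tau,\nu_l)-\widetilde g(\tau)\big).$$
For every $x$ and every $\widehat s$, we have $|W|\le Ce^{-2M}\le e^{-M}$.

Suppose $x$ is good. By (12) and (15), the clip defining $A$ is inactive. By (15), the clip defining $W$ cannot increase the distance to $g(\tau,\nu_l)-\widetilde g(\tau)$. Therefore (12) and (13) give
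$$|A+\mathbb EW-V(x)|\le2\Delta|\mathcal T|\,e^{15M}\mathfrak e(x)+e^{-L}\le e^{16M}\mathfrak e(x)+e^{-L}.$$
If $x$ is not good, the left side is at most $2+2\log\kappa\le e^{29M}\mathfrak e(x)$. The first bound in (13) completes the proof. ∎

### A.4 A Bounded Estimate of the Density

**Lemma 10.** *There is a constant $\bar\kappa\ge2$ such that, for each $x$, one can generate $\widehat F(x)\in[1/\bar\kappa,\bar\kappa]$ with*
$$\|\mathbb E\widehat F-F\|_{L^2(\gamma)}\le C(\mathcal E+e^{-L}).$$
*The queries do not depend on the answers, and they satisfy the bounds (a) and (b) of Theorem 2.*

*Proof. Step 1: splitting the exponential.* For $\|x\|>R$, set $\widehat F:=1$. This region has Gaussian measure at most $Ce^{-2L}$.

For $\|x\|\le R$, let
$$M_1:=\lceil3\log L\rceil,\qquad M_2:=\lceil L^{1/3}\rceil,\qquad k_*:=\lceil L^{2/3}\rceil .$$
Take independent copies $U_i$ from Lemma 8. For $j=1,2$, take $A_j$ and independent copies $W_{j,i}$ from Lemma 9 with $M=M_j$. Let $K_0\ge2+\log\kappa$ be a constant bounding $|U_i|$.

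Split the series
$$e^v=e^{-K_0}\sum_{k\ge0}\frac{(v+K_0)^k}{k!}=\Psi_0(v)+\Psi_1(v)+\Psi_2(v)$$
into the ranges $k<31M_1$, $31M_1\le k<31M_2$, and $k\ge31M_2$. On the complex disc $|v|\le K_0+1$, we have $|\Psi_0|\le C$ and $|\Psi_j|\le Ce^{-31M_j}$ for $j=1,2$. Cauchy's estimate gives, for $|v|\le K_0$ and all $k\ge0$,
$$|\Psi_0'(v)|\le C,\qquad |\Psi_j^{(k)}(v)|/k!\le e^{-30M_j}\quad(j=1,2).\tag{16}$$

Define
$$\widehat F(x):=e^{-K_0}\sum_{k<31M_1}\frac1{k!}\prod_{i=1}^k(U_i+K_0)+\sum_{j=1}^2\sum_{k<k_*}\frac{\Psi_j^{(k)}(A_j)}{k!}\prod_{i=1}^kW_{j,i}.$$
The first part lies in $[e^{-K_0},e^{K_0}]$, and the second is $O(e^{-30M_1})$. We may thus take $\bar\kappa:=2e^{K_0}$. The number of evaluations is
$$O\big(L^{3/5}\log^2L+M_2^2+\sqrt{LM_2}+k_*\big)=O(L^{2/3}).$$

*Step 2: the mean.* The polynomial $\Psi_1$ has degree less than $k_*$, so its Taylor expansion is exact. For $\Psi_2$, the omitted terms sum to at most $2e^{-M_2k_*}\le2e^{-L}$. By independence,
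$$\mathbb E\widehat F=\Psi_0(\mathbb EU)+\sum_{j=1}^2\Psi_j(A_j+\mathbb EW_{j,1})+O(e^{-L}).$$
Compare this with $F=\Psi_0(V)+\Psi_1(V)+\Psi_2(V)$. By (16) and Lemmas 8 and 9,
$$\|\mathbb E\widehat F-F\|_R\le C(\mathcal E+e^{-L})+\sum_{j=1}^2e^{-30M_j}\big(e^{30M_j}\mathcal E+e^{-L}\big)\le C(\mathcal E+e^{-L}).$$
Every query location is determined by $x$ and the auxiliary random draws.

*Step 3: counting local calls.* In the original coordinates, every query at time $t$ is within $C\sqrt L\,\sigma_t\le L\sigma_t$ of $\sqrt{v_0}\,x$. For $j\ge0$, call $\{t:L^{-j-1}<\sigma_t\le L^{-j}\}$ the $j$th *band*. One $L$-local call covers all queries in a band.

The levels not drawn from $\mathsf p$ satisfy $|\tau|\le CL^{1/3}$, so they occupy $O(L^{1/3})$ bands. At most $L$ levels are drawn independently from $\mathsf p$. Each falls in band $j$ with probability at most $CL^{-\alpha j/2}$. The probability that they occupy at least $r$ bands is therefore at most
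$$L^r\sum_{0\le j_1<\dots<j_r}\ \prod_{i=1}^rCL^{-\alpha j_i/2}\le(C'L)^rL^{-\alpha r(r-1)/4}.$$
This is at most $e^{-L}$ for $r=\lceil C''\sqrt{L/\log L}\rceil$, with $C''$ a large constant.

On that event, make no queries and return $\widehat F:=1$. This changes $\mathbb E\widehat F$ by at most $\bar\kappa e^{-L}$, and it enforces (b) on every run. ∎

### A.5 Sampling with a Constant Number of Proposals

Truncated rejection sampling would ordinarily need order $L$ proposals. We avoid this by lowering the acceptance probability to compensate for the fallback draw.

Let $r:=\lceil2\bar\kappa\log\bar\kappa\rceil$. Choose $\vartheta\in(0,1/\bar\kappa]$ with
$$\vartheta=\big(1-(1-\vartheta)/\bar\kappa\big)^r .$$
A solution exists by the intermediate value theorem: the right side is positive at $0$ and at most $1/\bar\kappa$ at $1/\bar\kappa$.

The sampler proceeds as follows.

1. Draw $r$ independent proposals $x^{(i)}\sim\gamma$, and generate $\widehat F(x^{(i)})$ independently for each.
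2. Accept each proposal with probability $(\widehat F(x^{(i)})-\vartheta)/\bar\kappa$.
3. Take the first accepted proposal, or a fresh draw from $\gamma$ if there is none. Return it multiplied by $\sqrt{v_0}$.

Since $r$ is constant, Lemma 10 gives all the claims about queries.

Write $\bar F:=\mathbb E\widehat F$ and $\bar\mu:=\int\bar F\,d\gamma$. Each proposal is rejected with probability
$$\varrho:=1-(\bar\mu-\vartheta)/\bar\kappa\in[\vartheta/\bar\kappa,1].$$
Before rescaling, the output has density
$$\widehat P=\frac{\bar F-\vartheta}{\bar\kappa}\sum_{i=0}^{r-1}\varrho^i+\varrho^r\ \ge\ (\vartheta/\bar\kappa)^r$$
with respect to $\gamma$.

If $\bar\mu=1$, then $\varrho^r=\vartheta$ and $\sum_{i<r}\varrho^i=\bar\kappa$, so $\widehat P=\bar F$. The formula is a polynomial of fixed degree in $\bar\mu$ with bounded coefficients. In general, therefore,
$$|\widehat P-\bar F|\le C|\bar\mu-1|\le C\|\bar F-F\|_{L^2(\gamma)} .$$
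Consequently,
$$\chi^2(q_0\|\widehat p)=\int\frac{(F-\widehat P)^2}{\widehat P}\,d\gamma\le C(\mathcal E^2+e^{-2L}).$$
Average over $y$, apply (10), and use $\operatorname{KL}\le\chi^2$. This proves Theorem 2. ∎

## B Proofs of Theorem 4 and Proposition 5

We use the standardization of Appendix A.1. All targets below are independent of $y$, and $F$ depends only on the first coordinate. We write it as a function of one variable.

Put $k_\beta:=\lfloor\beta\rfloor+1$. A normalized $F$ belongs to a nondegenerate class whenever $\|F-1\|_{C^{k_\beta}}$ is sufficiently small. For a function $\varphi$ on $\mathbb R$, write $\varphi^{[b]}(w):=\mathbb E\varphi(w+bZ)$.

### B.1 A Plateau That Noise Erases

Fix a smooth function $0\le\chi\le1$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

**Lemma 11.** *For an integer $M\ge1$, put $S:=8(M+1)^2$ and $\Gamma:=7S\sqrt M$. There is a smooth function $\psi$, supported in $[-S,S]$, with $\psi=1$ on $[-1,1]$ and $|\psi|\le1$. Its derivatives of each fixed order are bounded independently of $M$. For $\varphi\in\{\psi,\psi'\}$ and $r:=\max\{|w|,b\}$,*
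$$|\varphi^{[b]}(w)-\varphi(0)|\le Ce^{-M}\ \text{ if }r\le1/\Gamma,\qquad |\varphi^{[b]}(w)|\le Ce^{-M}\ \text{ if }r\ge\Gamma.\tag{17}$$

*Proof. Step 1: construction.* Take a smooth $0\le\chi_1\le1$ that is supported in $\{2\le|x|\le S\}$ and equals one on $\{3\le|x|\le S-1\}$. Choose it with derivative bounds independent of $S$.

For a polynomial $P$ of degree at most $M$, expansion in Legendre polynomials gives, on $[-S,S]$,
$$\|P\|_\infty^2\le\frac{(M+1)^2}{2S}\int_{-S}^SP^2\le\frac1{16}\Big(\int\chi_1P^2+8\|P\|_\infty^2\Big).$$
Thus $8\|P\|_\infty^2\le\int\chi_1P^2$.

Let $P_*$ be the polynomial of degree at most $M$ with $\int\chi_1P_*P=\int\chi P$ for all such $P$. Taking $P=P_*$ gives $\|P_*\|_\infty\le1/2$. Since $M^2\le S$, Markov's inequality gives the same bound for every derivative of $P_*$.

Set $\psi:=\chi-\chi_1P_*$. It has the stated support, plateau and derivative bounds. The moments of both $\psi$ and $\psi'$ vanish up to order $M$.

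*Step 2: smoothing.* If $r\le1/\Gamma$, then $w+bZ$ leaves $[-1,1]$ with probability at most $2e^{-M}$. This proves the first bound.

Suppose $r\ge\Gamma$. If $b<3S$, then $|w|-S\ge2\sqrt M\,b$, and a Gaussian tail bound gives the second claim.

If $b\ge3S$, expand the Gaussian kernel to degree $M$ in the integration variable. The polynomial part integrates to zero against $\varphi$. The $i$th derivative of the standard normal density is bounded by $i!$. The remainder is therefore at most $C(S/b)^{M+2}\le C3^{-M}$. ∎

### B.2 Proof of Theorem 4

*Step 1: the targets.* Set $J:=2N+1$ and $M:=\lceil C_0(N\Lambda m)^3\rceil$, where $C_0$ is a large constant. Take $\psi$ and $\Gamma$ from Lemma 11. Then $\log\Gamma\le C\log(N\Lambda m)$. For any prescribed constant $C'$, choosing $C_0$ large ensures
$$\Gamma\ge C'\Lambda J,\qquad e^{-M}\,\Gamma^{C'J^2}\le e^{-m}.\tag{18}$$

Let $\ell_j:=\Gamma^{-2j}$ and $\psi_j(x):=\psi(x/\ell_j)$ for $1\le j\le J$. The support of $\psi_j$ lies in $[-1,1]$, and also in $\{\psi_i=1\}$ for each $i<j$. Choose the remaining parameters as follows.

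- In case (a), take $\lambda:=1$, $F_*:=1$ and $\delta_j:=\ell_j^{k_\beta+1}$.
- In case (b), take $\lambda:=\ell_J^{k_\beta+1}$, $F_*:=\lambda+1-\chi$ and $\delta_j:=1/(2J)$.

In both cases $\sum_j\delta_j\le1/2$. For $\xi\in\{\pm1\}^J$, put $\Pi_j:=\prod_{i\le j}(1+\xi_i\delta_i)\in[1/2,2]$ and
$$\widetilde F_\xi:=F_*+\lambda\sum_{j=1}^J\Pi_{j-1}\,\xi_j\delta_j\,\psi_j .$$
On $[-1,1]$ this equals $\lambda\prod_j(1+\xi_j\delta_j\psi_j)$. Hence $\widetilde F_\xi\ge\lambda/2$ everywhere. Moreover,
$$\|\widetilde F_\xi-F_*\|_{C^{k_\beta}}\le C\Gamma^{-2}.$$

Applying (17) to each $\psi_j$ at $(w,b)=(0,1)$ gives
$$Z_\xi:=\int\widetilde F_\xi\,d\gamma=Z_*+O(e^{-M}),\qquad Z_*:=\int F_*\,d\gamma\asymp1 .$$
Thus $\widetilde F_\xi/Z_\xi$ defines a target $q_\xi$ in the required class.

*Step 2: answers that depend on one sign.* By (4), a query $(z,t)$ concerns the logarithmic derivative of $\widetilde F_\xi^{[b]}$ at $w=az_1/\sqrt{v_t}$. Put $r:=\max\{|w|,b\}$. Call the index $j$ *active* if $\ell_j/\Gamma<r\le\ell_j\Gamma$. These ranges partition $(\ell_J/\Gamma,1/\Gamma]$. For this query, select the function
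$$H^\circ:=\begin{cases}F_*^{[b]},&r>1/\Gamma,\\[2pt] \lambda\Pi_{j-1}\big(1+\xi_j\delta_j\psi_j^{[b]}\big),&j\text{ active},\\[2pt] \lambda\Pi_J,&r\le\ell_J/\Gamma .\end{cases}$$

If $j$ is active, then $r/\ell_i\le1/\Gamma$ for $i<j$, and $r/\ell_i\ge\Gamma$ for $i>j$. In the other two cases, all indices lie in a single one of these ranges. The first bound in (17) also holds for $F_*$ and $F_*'$, by the same proof. Therefore, at $w$,
$$|\widetilde F_\xi^{[b]}-H^\circ|+|(\widetilde F_\xi^{[b]})'-(H^\circ)'|\le Ce^{-M}/\ell_J .$$
Both functions are at least $\lambda/2$, and $|(H^\circ)'|\le C/\ell_J$. Their logarithmic derivatives thus differ by at most $Ce^{-M}(\lambda\ell_J)^{-2}$.

Define $\widehat s$ through (4), with $u_\tau$ replaced by $a\,(\log H^\circ)'(w)\,e_1$. Since $a\asymp\mu_t$, (18) gives (3). The factor $\Pi_{j-1}$ cancels in the logarithmic derivative. An answer therefore depends only on the sign of the active index, and on no sign if there is none.

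*Step 3: a local call reads at most two signs.* If an index is active, then $b\le1/2$, so $r\asymp\max\{|z_1|,\sigma_t\}$. Within one $\Lambda$-local call, the latter quantity varies by a factor of at most $1+2\Lambda^2$. By (18), $r$ varies by a factor of at most $\Gamma^2$ over the queries of that call with an active index. At most two indices occur.

Fix $y$ and the sampler's randomness. The output is then computed by a decision tree that reads at most $2N<J$ signs along each path. On each leaf some sign is unread, so $\xi_1\cdots\xi_J$ averages to zero there. Writing $\widehat p_\xi$ for the output law averaged over $y$, we obtain for every event $E$ and uniform $\xi$,
$$\mathbb E_\xi\big[\xi_1\cdots\xi_J\,\widehat p_\xi(E)\big]=0.\tag{19}$$

*Step 4: the target depends on all signs.* In standardized coordinates, let $E:=\{|x_1|\le\ell_J\}$. Then $q_\xi(E)=\lambda\Pi_J\gamma(E)/Z_\xi$. By (18),
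$$\mathbb E_\xi\big[\xi_1\cdots\xi_J\,q_\xi(E)\big]=\lambda\gamma(E)\Big(Z_*^{-1}\prod_j\delta_j+O(e^{-M})\Big)\ge c\,\lambda\ell_J\prod_j\delta_j .$$
Comparing with (19), some $\xi$ satisfies
$$\mathbb E_y\operatorname{TV}(q_\xi,\widehat p)\ge|q_\xi(E)-\widehat p_\xi(E)|\ge c\,\lambda\ell_J\prod_j\delta_j .$$
The right side is at least $\Gamma^{-CJ^2}$ in case (a) and at least $\Gamma^{-CJ}$ in case (b). ∎

### B.3 Proof of Proposition 5

Let $(a_k,b_k)$ be the standardized coefficients at time $t_k$, with $b_0=0$. Since $\dot t\asymp b^2$, $\partial_\tau(b^2)=2a^2b^2$, and $a$ is decreasing,
$$h_ka_k^2\le C(b_k^2-b_{k-1}^2).$$

Let $\Gamma:=C_0\Theta$, with $C_0$ a large constant. Suppose that for some $\ell\in[\varepsilon^{1/(4k_\beta)},1]$, no $b_k$ lies in $[\ell/\Gamma,\ell\Gamma]$. Compare the Gaussian target $F=1$ with
$$F(x)=1+\sqrt\varepsilon\,\sin(x/\ell).$$
The latter is normalized and belongs to the class for small $\varepsilon$. The total variation distance between the two targets is at least
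$$\tfrac12\sqrt\varepsilon\,\mathbb E\sin^2(Z/\ell)\ge\sqrt\varepsilon/5 .$$

Give the sampler the Gaussian score for both targets. For the first, $\rho=0$. For the second,
$$F_\tau(x)=1+\sqrt\varepsilon\,e^{-b^2/(2\ell^2)}\sin(ax/\ell).$$
Put $r_k:=b_k^2/\ell^2$. No $r_k$ lies in $[\Gamma^{-2},\Gamma^2]$, so
$$\rho^2\le C\varepsilon\sum_k(r_k-r_{k-1})e^{-r_k}\le C\varepsilon\Big(\Gamma^{-2}+e^{-\Gamma^2/2}\int_0^\infty e^{-r/2}\,dr\Big)\le C\varepsilon\,\Gamma^{-2}.$$

The output law is the same for both targets. The assumed guarantee therefore gives
$$\sqrt\varepsilon/5\le\Theta\big(2\varepsilon+C\sqrt\varepsilon/\Gamma\big)\le2\varepsilon^{3/4}+C\sqrt\varepsilon/C_0 .$$
This is false for large $C_0$ and small $\varepsilon$.

Every such interval $[\ell/\Gamma,\ell\Gamma]$ thus contains some $b_k$. The choices $\ell=\Gamma^{-3i}$, $i\ge0$, give at least $\log(1/\varepsilon)/(12k_\beta\log\Gamma)$ disjoint intervals of this kind. Since $\log\Gamma\le C\log(2\Theta)$, the proposition follows. ∎
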